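\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}

\begin{document}

\title[A short proof of an estimate of Green's function]{A short proof of the estimate\\ of Green's function\\ for a triangular coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 34B27, 34D09}

\keywords{bounded solutions problem, Green's function, estimate, triangular matrix, convolution}


\begin{abstract}
Kurbatov and Kurbatova extended Van Loan's bound for the exponential of a triangular matrix to Green's function of the bounded solutions problem for the equation $x'(t)-Bx(t)=f(t)$. A short proof of their estimate is given. It rests on the product rule and one elementary integral, and it needs no divided differences, Fourier transform, or computer algebra.
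\end{abstract}

\maketitle

\section*{Introduction}

By Schur's theorem, every complex $n\times n$ matrix is unitarily similar to a triangular matrix $B=D+N$, where $D$ is the diagonal part of $B$. For the spectral norm, Van Loan~\cite{VanLoan} proved that
\begin{equation}\label{e:Loan}
\lVert e^{Bt}\rVert\le e^{\alpha t}\sum_{k=0}^{n-1}\lVert N\rVert^k\frac{t^k}{k!},\qquad t\ge0,\tag{$*$}
\end{equation}
where $\alpha$ is the largest real part of an eigenvalue of $B$. When one looks for solutions of
\begin{equation*}
x'(t)-Bx(t)=f(t),\qquad t\in\mathbb R,
\end{equation*}
that are bounded on the whole line, the role of $e^{Bt}$ passes to Green's function $\mathcal G(B,t)$; see~\cite{DK}. Kurbatov and Kurbatova~\cite[Theorem~4]{KK} found the analogue of~\eqref{e:Loan} for $\mathcal G(B,t)$, in which $t^k/k!$ is replaced by an expression containing a Bessel function. For estimates in other terms, see~\cite{Bulgakov,Godunov,KK-GS}.

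The proof in~\cite{KK}, the only one known to us, expands $\mathcal G(B,t)$ in powers of $N$ and majorizes the terms by convolution powers of a two-sided exponential $h$. Its work lies in two places. The perturbation identity behind the expansion is deduced from three results of~\cite{KK-block,KKO} on functions of two operators and divided differences. The convolution powers of $h$ are found by the Fourier transform, partial fractions, a rearrangement of double sums, and two summations performed in `Mathematica'.

In this paper we prove the same estimate, with the same constants and for the same norms (Theorem~\ref{t:main}). We keep the expansion from~\cite{KK} and replace both of these arguments. The perturbation identity follows by differentiating one product, as in the usual variation of constants formula. The summations disappear because $h$, which is the \emph{sum} of two one-sided exponentials $u$ and $v$, is also a multiple of their \emph{convolution}:
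\begin{equation}\label{e:key}
h=u+v=\gamma\,u*v.\tag{$**$}
\end{equation}
A convolution power of $h$ therefore splits into a power of $u$ and a power of $v$, and each of these is just Van Loan's factor $|t|^k/k!$ times an exponential.

Identity~\eqref{e:key} is borrowed from probability theory, where it says that an asymmetric Laplace variable is a difference of two independent exponential variables. The resulting convolution powers are, up to normalization, the variance-gamma densities~\cite[Ch.~4]{KKP}, \cite[\S~2.4]{FGS}; integral~\eqref{e:int} below and its binomial expansion can be found in~\cite[\S~3]{KT}. We claim only their use in the present problem, and we carry out the calculation in full.

\section{The definition of Green's function}

Let $A$ be a complex $n\times n$ matrix whose spectrum $\sigma(A)$ contains no purely imaginary number. For $t\ne0$ and $\Real\lambda\neq0$, put
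\begin{equation*}
g_t(\lambda)=\begin{cases}
e^{\lambda t}, & \text{if $t>0$ and $\Real\lambda<0$},\\
-e^{\lambda t}, & \text{if $t<0$ and $\Real\lambda>0$},\\
0 & \text{otherwise}.
\end{cases}
\end{equation*}
\emph{Green's function} is $\mathcal G(A,t)=g_t(A)$. In other words,
\begin{equation}\label{e:def}
\mathcal G(A,t)=\begin{cases}
e^{At}P, & \text{if $t>0$},\\
-e^{At}(\mathbf1-P), & \text{if $t<0$},
\end{cases}
\end{equation}
where $\mathbf1$ is the identity matrix and $P$ is the spectral projector of $A$ for the left half-plane. The following classical theorem explains the name; our proof does not use it.

\begin{theorem}[{\cite[Theorem 4.1, p.~81]{DK}}]
For every bounded continuous $f\colon\mathbb R\to\mathbb C^n$, the only bounded solution of $x'(t)-Ax(t)=f(t)$ on $\mathbb R$ is
\begin{equation*}
x(t)=\int_{-\infty}^{\infty}\mathcal G(A,t-s)f(s)\,ds.
\end{equation*}
\end{theorem}

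It is immediate from~\eqref{e:def} that $\mathcal G(A,t)$ decays exponentially as $t\to\pm\infty$ and that
\begin{equation}\label{e:prop}
\frac{d}{dt}\mathcal G(A,t)=A\,\mathcal G(A,t)=\mathcal G(A,t)A\quad(t\ne0),\qquad
\mathcal G(A,+0)-\mathcal G(A,-0)=\mathbf1.
\end{equation}

We write $(F*H)(t)=\int_{-\infty}^\infty F(t-s)H(s)\,ds$, denote by $F^{*k}$ the convolution of $k$ copies of $F$, and agree that $F^{*0}*H=H$. All functions convolved below are bounded and integrable. Hence their convolutions exist at every point, convolution is associative, and for scalar functions it is commutative.

\section{The estimate}

We begin with the perturbation identity (cf.~\cite[Proposition~3]{KK}).

\begin{proposition}\label{p:pert}
If the $n\times n$ matrices $A$ and $B$ have no eigenvalues on the imaginary axis, then for $t\ne0$
\begin{equation*}
\mathcal G(B,t)=\mathcal G(A,t)+\int_{-\infty}^{\infty}\mathcal G(A,t-s)(B-A)\mathcal G(B,s)\,ds.
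\end{equation*}
\end{proposition}

\begin{proof}
Consider the function $s\mapsto\mathcal G(A,t-s)\mathcal G(B,s)$. By~\eqref{e:prop}, its derivative for $s\ne0,t$ is the integrand above, its jump at $s=0$ is $\mathcal G(A,t)$, and its jump at $s=t$ is $-\mathcal G(B,t)$. Since the function vanishes at $\pm\infty$, the integral and the two jumps add up to zero.
\end{proof}

We now state the theorem of Kurbatov and Kurbatova. In it, $K$ denotes the modified Bessel function of the second kind.

\begin{theorem}[{\cite[Theorem~4]{KK}}]\label{t:main}
Let $B=D+N$ be a complex $n\times n$ matrix, with $D$ diagonal and $N$ strictly triangular. Suppose that $\gamma^-,\gamma^+>0$ and that $B$ has no eigenvalues in the strip $-\gamma^-<\Real z<\gamma^+$. Put $\gamma=\gamma^-+\gamma^+$ and
\begin{equation*}
h(t)=\begin{cases}
e^{-\gamma^-t}, & \text{if $t>0$},\\
e^{\gamma^+t}, & \text{if $t<0$}.
\end{cases}
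\end{equation*}
Let $\lVert\cdot\rVert$ be an induced matrix norm such that $\lVert\Lambda\rVert\le\max_i|\lambda_{ii}|$ for all diagonal matrices $\Lambda=(\lambda_{ij})$. Then
\begin{equation}\label{e:est}
\lVert\mathcal G(B,t)\rVert\le h(t)\sum_{k=0}^{n-1}\lVert N\rVert^k\,p_k(|t|),\qquad t\ne0,
\end{equation}
where
\begin{equation*}
p_k(\tau)=\frac{\tau^{k}\sqrt{\gamma\tau}\,e^{\gamma\tau/2}K_{-k-\frac12}\bigl(\frac12\gamma\tau\bigr)}{\sqrt\pi\,k!},\qquad\tau>0.
\end{equation*}
\end{theorem}

\begin{remark}
In~\cite{KK} the strip is printed as $-\gamma^+<\Real z<\gamma^-$. This is a misprint: for $B=-1$, $\gamma^+=1$, $\gamma^-=2$, estimate~\eqref{e:est} would read $e^{-t}\le e^{-2t}$ for $t>0$. The strip in Theorem~\ref{t:main} is the one used in the proof in~\cite{KK}, and also in~\cite{KK-GS}. To keep the printed strip, interchange $\gamma^-$ and $\gamma^+$ in $h$; nothing else changes.
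\end{remark}

\begin{remark}
Bessel functions of half-integer order are elementary~\cite[\S~3.71]{Watson}:
\begin{equation*}
K_{-k-\frac12}(z)=K_{k+\frac12}(z)=\sqrt{\frac{\pi}{2z}}\,e^{-z}\sum_{j=0}^k\frac{(k+j)!}{j!\,(k-j)!\,(2z)^j},\qquad z>0.
\end{equation*}
Taking $z=\gamma\tau/2$, we see that $p_k$ is the polynomial
\begin{equation}\label{e:poly}
p_k(\tau)=\sum_{j=0}^k\frac{(k+j)!}{k!\,j!\,(k-j)!}\,\frac{\tau^{k-j}}{\gamma^j}.
\end{equation}
Bessel functions play no further part.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $G(t)=\mathcal G(D,t)$ and $T(t)=G(t)N$. The matrix $G(t)$ is diagonal with entries $g_t(d_{ii})$. The numbers $d_{ii}$ are the eigenvalues of $B$, so $|g_t(d_{ii})|\le h(t)$. Thus $\lVert G(t)\rVert\le h(t)$ and $\lVert T(t)\rVert\le\lVert N\rVert h(t)$.

Proposition~\ref{p:pert} with $A=D$ says that $\mathcal G(B,\cdot)=G+T*\mathcal G(B,\cdot)$. The values of $T$ are strictly triangular, like $N$, so any product of $n$ of them is zero and $T^{*n}=0$. Iterating, we obtain
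\begin{equation}\label{e:sum}
\mathcal G(B,\cdot)=\sum_{k=0}^{n-1}T^{*k}*G,\qquad\text{whence}\qquad
\lVert\mathcal G(B,t)\rVert\le\sum_{k=0}^{n-1}\lVert N\rVert^k\,h^{*(k+1)}(t).
\end{equation}

Write $h=u+v$, where $u$ vanishes for $t<0$ and $v$ vanishes for $t>0$. Since $\int_0^t\frac{s^k}{k!}\,ds=\frac{t^{k+1}}{(k+1)!}$, induction gives
\begin{equation*}
u^{*(k+1)}(t)=\frac{t^k}{k!}\,u(t),\qquad v^{*(k+1)}(t)=\frac{|t|^k}{k!}\,v(t).
\end{equation*}
Therefore
\begin{equation}\label{e:int}
\begin{split}
\bigl(u^{*(k+1)}*v^{*(k+1)}\bigr)(t)
&=\int_{\max(0,-t)}^\infty\frac{(y+t)^k}{k!}\,\frac{y^k}{k!}\,e^{-\gamma^-(y+t)-\gamma^+y}\,dy\\
&=\frac{h(t)}{k!^2}\int_0^\infty s^k(s+|t|)^k\,e^{-\gamma s}\,ds,
\end{split}
\end{equation}
where $s=y$ if $t>0$ and $s=y+t$ if $t<0$. For $k=0$ this is identity~\eqref{e:key}, $h=\gamma\,u*v$. Consequently $h^{*(k+1)}=\gamma^{k+1}\,u^{*(k+1)}*v^{*(k+1)}$. Expanding $(s+|t|)^k$ in~\eqref{e:int} and comparing with~\eqref{e:poly}, we get
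\begin{equation}\label{e:power}
h^{*(k+1)}(t)=\gamma^{k+1}\,\frac{h(t)}{k!^2}\sum_{j=0}^k\binom kj|t|^{k-j}\,\frac{(k+j)!}{\gamma^{k+j+1}}=h(t)\,p_k(|t|).
\end{equation}
Together with~\eqref{e:sum}, this is~\eqref{e:est}.
\end{proof}

\begin{remark}
By~\eqref{e:poly}, $p_k(\tau)\to\tau^k/k!$ as $\gamma\to\infty$. Applying Theorem~\ref{t:main} to $B-(\alpha+1)\mathbf1$ with $\gamma^-=1$ and letting $\gamma^+\to\infty$, one recovers~\eqref{e:Loan}.
\end{remark}

The entrywise form of the estimate~\cite[Corollary~5]{KK} comes from the same formulas. For a matrix $M=(m_{ij})$, let $|M|=(|m_{ij}|)$.

\begin{corollary}
With $B$, $h$, and $p_k$ as in Theorem~\ref{t:main}, we have, entry by entry,
\begin{equation*}
|\mathcal G(B,t)|\le h(t)\sum_{k=0}^{n-1}|N|^k\,p_k(|t|),\qquad t\ne0.
\end{equation*}
\end{corollary}

\begin{proof}
Since $|G(t)|\le h(t)\mathbf1$ and $|T(t)|\le h(t)|N|$, we have $|T^{*k}*G|\le h^{*(k+1)}|N|^k$. It remains to use the equality in~\eqref{e:sum} and formula~\eqref{e:power}.
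\end{proof}

\end{document}
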